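\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Exact deflation and accurate singular vectors of nonnegative
bidiagonal products at a cost proportional to the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a product of nonnegative, possibly rectangular and singular,
bidiagonal matrices with $S$ nontrivial element pairs, or any submatrix of such
a product. Let $\rho$ be the rank of $A$, which need not be known. We reduce $A$
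orthogonally to a nonsingular bidiagonal matrix of order $\rho$ in $O(\rho S)$
subtraction-free operations. In floating-point arithmetic with unit roundoff
$\mu$, without underflow or overflow, all zero singular values are deflated
exactly. If $\rho S\mu$ is below an absolute constant, the reduction changes the
nonzero singular values by relative amounts $O(\rho S\mu)$. Here $\rho S$
replaces the quantity $rS+r\max\{n_0,n_K\}^2$ of Huang and Xue, where the product
is $n_0\times n_K$ and $r\ge\rho$ is the smallest dimension of a factor. Under
the same assumptions we prove that the reduction is exact for $(I+E)A(I+F)$ with
$\|E\|,\|F\|=O(\rho S\mu)$. It therefore preserves the null spaces and the
pseudoinverse to this accuracy, and the singular vectors to this accuracy divided
by the relative gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

A backward stable algorithm for the singular value decomposition (SVD) need not
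give any correct digit of a small singular value, nor any information about its
singular vectors. Better results are possible for matrices given by suitable
parameters, such as bidiagonal matrices \cite{DDLT,DK,FP} and matrices with an
accurate rank-revealing decomposition \cite{DGESVD}. This paper concerns the
product
\begin{equation}\label{eq:prod}
B_1B_2\cdots B_K\in\R^{n_0\times n_K}
\end{equation}
and its submatrices. Each $B_k\in\R^{n_{k-1}\times n_k}$ is a nonnegative lower
or upper bidiagonal matrix of any rank. Totally nonnegative (TN) Cauchy and
Vandermonde matrices have explicit factorizations of this kind, also when nodes
are repeated \cite{Delgado,HX,Koev05}.

Koev \cite{Koev05,Koev07} computed the singular values of full-rank TN matrices
to high relative accuracy from their bidiagonal factors, and later the
eigenvalues of singular TN matrices \cite{Koev19}. The rank-deficient SVD was
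settled by Huang and Xue \cite{HX}. Let $S$ be the number of nontrivial element
pairs in (\ref{eq:prod}), and put
\begin{equation}\label{eq:C}
r=\min_{0\le k\le K}n_k,\qquad C=rS+r\max\{n_0^2,n_K^2\}.
\end{equation}
Their algorithm takes $O(C)$ operations. Their main theorem states that it
deflates the zero singular values exactly and computes the others with relative
error $O(C\mu)/(1-O(C\mu))$, where $\mu$ is the unit roundoff. To our knowledge
this is the best available result for (\ref{eq:prod}). However, $C$ does not
decrease with the rank, and it is at least $n^3$ even for two factors of order
$n$. Moreover, the theorem says nothing about singular vectors or null spaces.

We improve the theorem in these respects. Let $A$ be the product
(\ref{eq:prod}) or a submatrix of it, and let $\rho=\rank A\le r$. We reduce $A$
to a nonsingular bidiagonal matrix of order exactly $\rho$ with at most
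$88\rho S$ subtraction-free operations. Suppose that there is no underflow or
overflow and that $1080\rho S\mu\le1$. Then the reduction changes each nonzero
singular value by a relative amount $O(\rho S\mu)$, and it is exact for
\begin{equation}\label{eq:mult}
(I+E)A(I+F),\qquad \|E\|,\|F\|=O(\rho S\mu).
\end{equation}
Theorem~\ref{thm:main} gives explicit absolute constants. From (\ref{eq:mult})
we obtain relative-gap bounds for the singular vectors and gap-free bounds for the
null spaces and the pseudoinverse. The remaining bidiagonal SVD is computed by
standard methods, as in \cite{HX}.

We always have $\rho S\le C$, and $\rho S$ is of smaller order if $\rho\ll r$ or
$S\ll\max\{n_0^2,n_K^2\}$. For $K$ full bidiagonal factors of order $n$, the bound
$Kn^2+n^3$ becomes $\rho Kn$. When $\rho S$ and $C$ have the same order, the gain
consists in (\ref{eq:mult}) and its consequences.

The method never forms the standard bidiagonal decomposition on which
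\cite{HX,Koev05} operate. It works with the planar network of the product, a
familiar model of total nonnegativity \cite{Brenti,FZ}, and repeats three steps.
\begin{itemize}
\item First, one pass through the network eliminates the first row. If this row
has $p$ nonzero entries, the number of branchings falls by at least $p-1$.
\item Second, the elimination is turned into an orthogonal transformation. This
puts back $p-1$ branchings, so there is no fill-in.
\item Finally, the first row is removed, the zero rows and columns are found by a
graph search, and the network is transposed.
\end{itemize}
Each round costs $O(S)$, and after at most $2\rho$ rounds the network is empty.

Several ingredients are known. The outer iteration is Golub--Kahan
bidiagonalization \cite{GK}, and the first step is a step of Neville elimination
\cite{GP}. Converting eliminations into rotations is Koev's idea \cite{Koev05};
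our second step is a form of identity (16) in \cite{HX}. Multiplicative backward
errors are known for Jacobi-type methods \cite{DM}, but bounds derived from a
rank-revealing decomposition contain the condition numbers of its factors
\cite{DGESVD}. Our contributions are the elimination without fill-in on an
arbitrary network, and a multiplicative perturbation bound that contains neither
a condition number nor a dimension.

Section~\ref{sec:forms} introduces the representation, and
Section~\ref{sec:elim} shows how to eliminate one row. Section~\ref{sec:defl}
contains the deflation method and its error analysis. Examples follow in
Section~\ref{sec:ex}, and the perturbation bound is proved in the appendix.

We use the following notation. The norm $\|\cdot\|$ is the spectral norm,
$\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$, and $e_i$ is
a coordinate vector. The symbol $\oplus$ denotes the direct sum of matrices,
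which may be rectangular or empty. As in \cite{HX}, $B_k$ is specified by the
pairs of entries in positions $(i,i),(i+1,i)$, or $(i,i),(i,i+1)$ if $B_k$ is
upper bidiagonal, that replace those of the rectangular identity
$I_{n_{k-1},n_k}$. These are its \emph{nontrivial element pairs}. A
\emph{subtraction-free operation} is a sum, product, quotient or square root of
positive numbers. We assume throughout that the data are floating-point numbers
and that every operation has relative error at most $\mu<1$; thus underflow and
overflow are excluded. Set
\[
\bmu=-\log(1-\mu),\qquad \gamma_M=e^{M\bmu}-1 .
\]
A rounding multiplies a result by $e^\theta$ with $|\theta|\le\bmu$, and
$\gamma_M\le M\mu/(1-M\mu)$ for integers $M\ge0$ with $M\mu<1$.

\section{Elementary product forms}\label{sec:forms}

In this section we rewrite (\ref{eq:prod}) in a form in which zero rows and
columns can be removed in linear time.

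\subsection{Words and their pruning}

An \emph{elementary factor at position $j$} is a matrix
$I_{j-1}\oplus Z\oplus I$, with $Z$ as in the following table.
\begin{center}
\begin{tabular}{lll}
\hline
name & $Z$ & effect of multiplying by the factor on the right\\
\hline
scaling & $[w]$, $w>0$ & multiplies column $j$ by the \emph{weight} $w$\\
split & $[1\ \ 1]$ & duplicates column $j$\\
merge & $[1\ \ 1]^T$ & replaces columns $j$ and $j+1$ by their sum\\
deletion & empty, $1\times0$ & deletes column $j$\\
insertion & empty, $0\times1$ & inserts a zero column at position $j$\\
\hline
\end{tabular}
\end{center}
A \emph{word} for $X\in\R^{m\times n}$ is a sequence of elementary factors whose
product is $X$. A scaling by zero is written as a deletion followed by an
insertion. Words for given matrices yield words for their transposes, products
and direct sums. A word for a submatrix is obtained by putting insertions in
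front and deletions at the end.

Call a nonnegative matrix a \emph{chain matrix} if, when its positive entries are
listed row by row, their column indices are nondecreasing. Nonnegative bidiagonal
matrices are examples. A chain matrix has a word whose weights are its positive
entries. Indeed, starting from $I_m$, make one copy of $e_i$ for each positive
entry in row $i$, scale the copies, and merge those that belong to the same
column. Zero rows and columns require deletions and insertions.

Following the columns through the factors of a word gives a directed network. Its
\emph{wires} start at one of the $m$ inputs or at a split, merge or insertion.
They end at one of the $n$ outputs or at a split, merge or deletion. Each scaling
lies on a wire. The entry $X_{ij}$ is the sum, over the paths from input $i$ to
output $j$, of the product of the weights on the path. We store each factor with
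pointers to its wires, and keep the current wires in a linked list while reading
a word. A factor is then read or appended in constant time.

A word is \emph{reduced} if it has no deletion, no insertion, and at most one
scaling on each wire. If it has $g$ splits and $h$ merges, then $n=m+g-h$. Its
\emph{size} is
\begin{equation}\label{eq:size}
N=m+g=n+h .
\end{equation}
The size is invariant under transposition. There are $m+2g+h\le3N$ wires, and
hence at most $3N$ scalings.

\begin{lemma}[Pruning]\label{lem:prune}
Let $X$ be given by a word with $g$ splits and $k$ scalings. One can find the zero
rows and columns of $X$, and a reduced word with at most $g$ splits for the
remaining submatrix, in time linear in the number of factors, inputs and outputs.
The only arithmetic consists of at most $k$ multiplications of weights, and no
decision depends on the values of the weights.
\end{lemma}

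\begin{proof}
A forward and a backward pass find the wires that lie on a path from an input to
an output. Keep these wires. Since the weights are positive, the discarded inputs
and outputs are exactly the zero rows and columns. Restrict each factor to the
kept wires. By the path formula, the restricted factors multiply to the remaining
submatrix.

The wire of a deletion or insertion is never kept. The incoming wire of a split
is kept if and only if at least one outgoing wire is kept. Hence a split
restricts to a split or an identity, and likewise a merge restricts to a merge or
an identity. Drop the identities, and multiply together the weights that now lie
on a common wire.
\end{proof}

\subsection{Bidiagonal products and their submatrices}

\begin{lemma}\label{lem:setup}
Let $A$ be the product (\ref{eq:prod}) or a submatrix of it. After row and column
permutations,
\[
A=X_0\oplus I\oplus0,
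\]
where $X_0$ has at most $2S$ rows and a reduced word of size at most $3S$.
Finding this word takes $O(S+\sum_kn_k)$ logical operations and at most $2S$
multiplications of weights. No multiplication is needed if $X_0$ is empty.
\end{lemma}

\begin{proof}
A lower bidiagonal $B_k$ equals $B_k'I_{n_{k-1},n_k}$, where $B_k'$ is square and
has the same pairs $\{\bar x_i,x_i\}$. The matrix $B_k'$ is the product, in order
of increasing $i$, of identity matrices modified in rows and columns $i,i+1$ by
\[
\begin{bmatrix}\bar x_i&0\\x_i&1\end{bmatrix}
=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix}\diag(\bar x_i,x_i,1)
\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix}.
\]
A pair at the last index is just a scaling. A rectangular identity is a product
of deletions or of insertions, and upper factors are treated by transposition.
Thus every submatrix of (\ref{eq:prod}) has a word with at most $S$ splits and
$2S$ scalings.

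Call the indices $i$ and $i+1$ active if some factor has a nontrivial pair at
$i$. There are at most $2S$ active indices. If $i$ is inactive, row $i$ and column
$i$ of (\ref{eq:prod}) vanish, except for an entry $1$ at $(i,i)$ when $i\le r$.
The inactive indices therefore contribute only to $I\oplus0$. Apply
Lemma~\ref{lem:prune} to the active rows and columns of $A$. By (\ref{eq:size}),
the resulting word has size at most $2S+S$.
\end{proof}

\section{The eliminating method for one row}\label{sec:elim}

Let $X\in\R^{m\times n}$, $m\ge1$, be given by a reduced word with $g$ splits,
$h$ merges and size $N$. In this section we construct, in $O(N)$ operations, a
product $R$ of plane rotations such that
\begin{equation}\label{eq:goal}
XR=\begin{bmatrix}\alpha e_1^T\\Y\end{bmatrix},\qquad\alpha>0,
\end{equation}
together with a word for $Y$ that has at most $g$ splits.

\subsection{The differencing pass}

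Read the word from left to right, and let $z_1,z_2,\dots$ be the columns of the
product read so far. We maintain an integer $p\ge1$, positive numbers
$f_1,\dots,f_p$, and a word for a matrix $D=[d_1,d_2,\dots]$, such that
\begin{equation}\label{eq:inv}
z_i=f_i(d_1+\dots+d_i)\quad(i\le p),\qquad z_i=d_i\quad(i>p).
\end{equation}
Initially $p=1$, $f_1=1$ and $D=I_m$. The columns are never formed; an operation
on $D$ is performed by appending factors to its word. If the next factor is at
position $j$, proceed as follows.
\begin{itemize}
\item[(a)] If $j>p$, append the same factor to $D$.
\item[(b)] For a scaling by $w$ with $j\le p$, replace $f_j$ by $wf_j$.
\item[(c)] For a split with $j\le p$, duplicate $f_j$, insert a zero column after
$d_j$, and increase $p$ by one.
\item[(d)] For a merge with $j=p$, replace $d_p,d_{p+1}$ by
$d_p+(1/f_p)d_{p+1}$.
\item[(e)] For a merge with $j<p$, replace $f_j,f_{j+1}$ by $f=f_j+f_{j+1}$. If
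$j+2\le p$, replace $d_j,d_{j+1},d_{j+2}$ by the two columns
\[
d_j+\frac{f_{j+1}}{f}\,d_{j+1},\qquad \frac{f_j}{f}\,d_{j+1}+d_{j+2}.
\]
This takes one split, two scalings and two merges. If $j+1=p$, replace
$d_j,d_{j+1}$ by the first of these columns only, which takes no split. In both
cases decrease $p$ by one.
\end{itemize}
Rules (a)--(c) preserve (\ref{eq:inv}) by inspection. For (d) and (e) we use,
respectively,
\[
z_p+z_{p+1}=f_p\Bigl(d_1+\dots+d_p+\frac{d_{p+1}}{f_p}\Bigr),\qquad
z_j+z_{j+1}=f\Bigl(d_1+\dots+d_j+\frac{f_{j+1}}fd_{j+1}\Bigr).
\]
In (e) the later partial sums are unchanged, because the two coefficients of
$d_{j+1}$ add up to one. The first column of $D$ is never scaled or split. Hence
the first row of $D$ is $e_1^T$, whatever values its weights have.

Suppose that rule (c) is used $g_c$ times and rule (e) is used $h_e$ times. At the
end $p=1+g_c-h_e$. The splits of $D$ come only from (a) and (e), so their number is
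at most
\begin{equation}\label{eq:count}
(g-g_c)+h_e=g-(p-1).
\end{equation}

\subsection{The rotations}

Now let $p$, $f_i$ and $D$ have their final values. Put $y_0=0$ and
$y_l=d_1+\dots+d_l$. Given positive parameters $t_l$, put $b_p=d_p$ and
$b_l=d_l+t_{l+1}b_{l+1}$ for $l<p$. For $1\le i\le p$ and positive
$\nu_i,\kappa_l$, define
\begin{equation}\label{eq:Xi}
X^{(i)}=\bigl[f_1y_1,\dots,f_{i-1}y_{i-1},\ \nu_i(y_{i-1}+b_i),\
\kappa_{i+1}b_{i+1},\dots,\kappa_pb_p,\ d_{p+1},\dots,d_n\bigr].
\end{equation}
A word for $X^{(i)}$ is obtained by continuing the word for $D$. Split
$y_1,\dots,y_{i-1}$ in turn, merging the right copy with its right neighbor. Split
$b_p,\dots,b_{i+1}$ in turn, scaling the left copy of $b_l$ by $t_l$ and merging
it with its left neighbor. Then scale the first $p$ columns. This appends $p-1$
splits and fewer than $2p$ scalings. Each of the parameters $f_l$ $(l<i)$, $\nu_i$
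and $t_l,\kappa_l$ $(l>i)$ is the weight of exactly one appended scaling.

By (\ref{eq:inv}), $X=X^{(p)}$ with $\nu_p=f_p$. For $i=p-1,\dots,1$, compute
\begin{equation}\label{eq:rot}
\nu_i=\sqrt{f_i^2+\nu_{i+1}^2},\quad c_i=\frac{f_i}{\nu_i},\quad
s_i=\frac{\nu_{i+1}}{\nu_i},\quad t_{i+1}=s_i^2,\quad\kappa_{i+1}=c_i\nu_{i+1},
\end{equation}
which takes eight operations. Then
\[
\bigl[f_iy_i,\ \nu_{i+1}(y_i+b_{i+1})\bigr]
\begin{bmatrix}c_i&-s_i\\s_i&c_i\end{bmatrix}
=\bigl[\nu_i(y_i+t_{i+1}b_{i+1}),\ \kappa_{i+1}b_{i+1}\bigr],
\]
and $y_i+t_{i+1}b_{i+1}=y_{i-1}+b_i$. So this rotation of columns $i,i+1$ takes
$X^{(i+1)}$ to $X^{(i)}$, for arbitrary values of the other weights.

The first row of $X^{(1)}$ is $\nu_1e_1^T$, which gives (\ref{eq:goal}) with
$\alpha=\nu_1$. By (\ref{eq:count}), the word for $X^{(1)}$ has at most $g$ splits.
After we delete its first row and prune, its size is at most $(m-1)+g=N-1$.

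\begin{algorithm}[ht]
\caption{Orthogonal elimination of the first row.}\label{alg:row}
\textbf{Input:} a reduced word for $X$.\\
\textbf{Output:} $\alpha$ and $R$ as in (\ref{eq:goal}), the zero rows and columns
of $Y$, and a reduced word for the rest of $Y$.
\begin{algorithmic}[1]
\State Compute $p$, $f_1,\dots,f_p$ and the word for $D$ by rules (a)--(e).
\State Compute (\ref{eq:rot}) for $i=p-1,\dots,1$, and set $\alpha=\nu_1$.
\State Form the word for $X^{(1)}$, delete its first row, and prune by
Lemma~\ref{lem:prune}.
\end{algorithmic}
\end{algorithm}

\subsection{Cost and rounding errors}

A \emph{reweighting of amount $\Delta$} multiplies the weights $w_l$ of a word by
numbers $e^{\theta_l}$ with $\sum_l|\theta_l|\le\Delta$. Computed quantities are
marked by hats. The matrix of a computed word always means the exact product of
its factors.

\begin{lemma}\label{lem:row}
Algorithm~\ref{alg:row} uses at most $13N$ subtraction-free operations, $O(N)$
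logical operations and fewer than $n$ rotations. It returns a word of size at most
$N-1$, and none of its decisions depends on the values of the weights.

Let $\hat X$ be the right side of (\ref{eq:goal}) formed from the computed output,
with the zero rows and columns restored. One can pass from the word for $X$ to a
word for $\hat X$ by moves of three kinds:
\begin{enumerate}
\item[(i)] changing to another word for the same matrix;
\item[(ii)] changing to a word for the matrix multiplied on the right by an exact
plane rotation;
\item[(iii)] reweighting.
\end{enumerate}
The amounts of the reweightings add up to at most $18N\bmu$. The computed cosines
and sines agree with those in (ii) to relative error $\gamma_3$.
\end{lemma}

\begin{proof}
Let $k_a$ and $k_b$ be the numbers of scalings handled by rules (a) and (b). Then
$k_a+k_b\le3N$, and $h+p\le h+n=N$. There are four groups of operations.
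\begin{itemize}
\item \emph{The numbers $f_i$.} These take at most $k_b+h$ operations. Charge a
rounding in (b) to the weight $w$. Charge a rounding of $f_j+f_{j+1}$ in (e) to an
extra scaling, of initial weight $1$, placed just after that merge. The extra
scaling falls under rule (b), so it appends nothing to $D$. After this reweighting,
of amount $(k_b+h)\bmu$, all computed $f_i$ are exact.

\item \emph{The new weights of $D$.} These take at most $2h$ divisions. Compare
them with the exact weights of $D$ for the word just reweighted. Each differs by
at most two roundings, one in $f$ and one in the division. This is a reweighting
of the word for $X^{(p)}$ of amount $4h\bmu$.

\item \emph{The rotations.} These take at most $8p$ operations. At step $i$, apply
the exact rotation defined by the stored numbers $\hat f_i,\hat\nu_{i+1}$. The
logarithms of the computed $\nu_i,c_i,s_i,t_{i+1},\kappa_{i+1}$ differ from those of
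the resulting exact values by at most $2\bmu,3\bmu,3\bmu,7\bmu,4\bmu$. Only
$\nu_i,t_{i+1},\kappa_{i+1}$ are weights in (\ref{eq:Xi}). So each exact rotation is
followed by a reweighting of amount $13\bmu$.

\item \emph{Pruning.} The first row of the computed $X^{(1)}$ is exactly
$\hat\nu_1e_1^T$, so this matrix is $[\hat\alpha]\oplus Y$ followed by a merge at
position $1$. Pruning $Y$ takes at most $k_a+2h+2p$ multiplications. Each is a
reweighting of amount $\bmu$.
\end{itemize}
The number of operations is at most $k_a+k_b+5h+10p\le13N$. The total amount is at
most $(k_a+k_b+7h+15p)\bmu\le18N\bmu$. The other assertions follow from the
construction, since each rule appends a bounded number of factors and $p\le n$.
\end{proof}

\section{The deflation method and its accuracy}\label{sec:defl}

We now iterate Algorithm~\ref{alg:row}, bound the number of rounds by the rank,
and estimate the effect of the reweightings on the SVD.

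\subsection{The deflation}\label{sec:loop}

For matrices $\Gamma$ and $X$ with at least one row each, let $\Gamma*X$ be
obtained from $\Gamma\oplus X$ by replacing the last row of $\Gamma$ and the first
row of $X$ by their sum. Thus $\Gamma*X$ is a split factor times
$\Gamma\oplus X$. Up to permutations and transposition, the working matrix will
always be
\begin{equation}\label{eq:state}
\Phi\oplus(\Gamma*X).
\end{equation}
Here $\Phi$ is finished, $\Gamma$ is a bidiagonal block under construction, and $X$
is given by a reduced word. We start from Lemma~\ref{lem:setup} with $X=X_0$,
$\Phi=I\oplus0$, and $\Gamma$ the empty $1\times0$ matrix, so that $\Gamma*X=X$.

A \emph{round} applies Algorithm~\ref{alg:row} to $X$. Since
$(\Gamma*X)(I\oplus R)=\Gamma*(XR)$, this is an orthogonal transformation of
(\ref{eq:state}). If $e_{\rm last}$ denotes the last coordinate vector, then
\begin{equation}\label{eq:round}
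\bigl(\Gamma*(XR)\bigr)^T
=\begin{bmatrix}\Gamma&\alpha e_{\rm last}e_1^T\\0&Y\end{bmatrix}^T
=\Gamma_+*Y^T,\qquad \Gamma_+=[\Gamma,\ \alpha e_{\rm last}]^T .
\end{equation}
The zero columns of $Y^T$, and its zero rows other than the first, are zero
columns and rows of the whole matrix. We move them to $\Phi$. If the first row of
$Y^T$ is zero or empty, then $\Gamma_+$ is a direct summand. In that case we
\emph{close} $\Gamma_+$, that is, move it to $\Phi$, and start a new $1\times0$
block. Otherwise $\Gamma_+$ is the new $\Gamma$. In both cases the pruned $Y^T$ is
the new $X$. Its size has decreased, so the process ends with $X$ empty and all
blocks closed.

By induction on (\ref{eq:round}), a block built in $2q-1$ rounds is $q\times q$
upper bidiagonal, and a block built in $2q$ rounds is $(q+1)\times q$ lower
bidiagonal. All entries on its two diagonals are positive, so its rank is $q$. In
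exact arithmetic the ranks of the closed blocks add up to
\[
\rho_0=\rank X_0\le\min\{\rho,2S\}.
\]
Hence \emph{there are at most $2\rho_0$ rounds}. No decision depends on the values
of the weights, so the rounds and block dimensions are the same in floating-point
arithmetic.

A closed $(q+1)\times q$ block is made square in the usual way. For
$i=1,\dots,q$, rotate rows $i,i+1$ so that
\begin{equation}\label{eq:square}
\begin{bmatrix}a&0\\b&a'\end{bmatrix}\ \longmapsto\
\begin{bmatrix}\nu&sa'\\0&ca'\end{bmatrix},\qquad
\nu=\sqrt{a^2+b^2},\quad c=a/\nu,\quad s=b/\nu .
\end{equation}
The second column is absent when $i=q$. This leaves a nonsingular upper bidiagonal
block and a zero row. All intermediate matrices are chain matrices. As in the
proof of Lemma~\ref{lem:row}, each step takes at most eight operations and is an
exact rotation followed by a reweighting of amount $(2+4+4)\bmu=10\bmu$.

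Finally we return to the original orientation. Any block that is then lower
bidiagonal becomes upper bidiagonal when its rows and columns are reversed.

\begin{algorithm}[ht]
\caption{Deflation to a nonsingular bidiagonal matrix.}\label{alg:defl}
\textbf{Input:} the factors in (\ref{eq:prod}), and the row and column indices
of $A$.\\
\textbf{Output:} an upper bidiagonal $B$, and lists of rotations and permutations
with products $G,V$, such that $G^TAV=B\oplus0$.
\begin{algorithmic}[1]
\State Set up (\ref{eq:state}) by Lemma~\ref{lem:setup}.
\While{$X$ is not empty}
\State Apply Algorithm~\ref{alg:row} to $X$, and transpose as in
(\ref{eq:round}).
\State Set $\Gamma:=\Gamma_+$, and let $X$ be the pruned $Y^T$.
\If{the first row of $Y^T$ was discarded}
\State Close $\Gamma$, making it square by (\ref{eq:square}) if necessary.
\State Reset $\Gamma$ to the $1\times0$ matrix.
\EndIf
\EndWhile
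\State Assemble the closed blocks into $B_0$ of order $\rho_0$, and set
$B=B_0\oplus I$.
\end{algorithmic}
\end{algorithm}

\subsection{A multiplicative perturbation bound}

For matrices of equal dimensions, write $X\xrightarrow{\Delta}\tilde X$ if
\[
e^{-\Delta}\sigma_i(X)\le\sigma_i(\tilde X)\le e^{\Delta}\sigma_i(X)
\quad\text{for all }i,
\]
and if there are square matrices $P,Q$ such that
\[
\tilde X=PXQ,\qquad\|P-I\|,\ \|Q-I\|\le e^{3\Delta}-1 .
\]
This relation is preserved when both matrices are transposed, are multiplied by
the same orthogonal matrices, or receive the same direct summand. Since
$1+\|P'P-I\|\le(1+\|P'-I\|)(1+\|P-I\|)$, we also have
\begin{equation}\label{eq:add}
X\xrightarrow{\Delta}X'\ \text{ and }\ X'\xrightarrow{\Delta'}X''
\quad\Longrightarrow\quad X\xrightarrow{\Delta+\Delta'}X''.
\end{equation}

\begin{theorem}\label{thm:pert}
If a reweighting of amount $\Delta$ turns a word for $X$ into a word for
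$\tilde X$, then $X\xrightarrow{\Delta}\tilde X$.
\end{theorem}

The inequalities for the singular values are essentially Koev's \cite{Koev05}.
The new assertion is the existence of $P$ and $Q$. The proof is in
Appendix~\ref{app}.

\subsection{The overall SVD algorithm}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be the product (\ref{eq:prod}) with $S$ nontrivial element pairs, or any
submatrix of it, and let $\rho=\rank A$. Algorithm~\ref{alg:defl} uses at most
$88\rho S$ subtraction-free operations. After the setup of Lemma~\ref{lem:setup},
its loop uses $O(\rho S)$ logical operations. In the arithmetic of
Section~\ref{sec:intro}, its output $\hat B$ has the following properties.
\begin{enumerate}
\item[(i)] $\hat B$ is nonsingular and has order $\rho$. Thus all zero singular
values are deflated exactly.
\item[(ii)] For $1\le i\le\rho$,
\[
\sigma_i(\hat B)=(1+\eta_i)\,\sigma_i(A),\qquad|\eta_i|\le\gamma_{120\rho S}.
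\]
\item[(iii)] There are orthogonal matrices $G,V$ such that
\[
G(\hat B\oplus0)V^T=(I+E)A(I+F),\qquad\|E\|,\|F\|\le\gamma_{360\rho S}.
\]
They are products of the recorded permutations and of at most
$\rho\min\{7S,2\max\{n_0,n_K\}\}$ plane rotations in all. The computed cosines and
sines agree with those of these rotations to relative error $\gamma_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $X_0$ is empty, no arithmetic is done and all assertions hold. Otherwise
$\rho\ge1$ and $S\ge1$. The computation has three kinds of stages.
\begin{itemize}
\item The setup takes at most $2S$ operations. It is a reweighting of amount
$2S\bmu$ of the word for the direct summand $X_0$.
\item There are at most $2\rho$ rounds, each on a word of size at most $3S$. By
Lemma~\ref{lem:row}, a round takes at most $39S$ operations and $3S$ rotations, and
its reweightings have total amount at most $54S\bmu$. The computed $\Gamma$ is a
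chain matrix, so any word for $X$ extends to a word for $\Gamma*X$. A reweighting
of the former is a reweighting of the latter of the same amount. Hence
Theorem~\ref{thm:pert} applies to $\Gamma*X$, and its conclusion extends to the
whole matrix (\ref{eq:state}).
\item There are at most $\rho$ steps (\ref{eq:square}). Each takes at most eight
operations and reweights a direct summand by the amount $10\bmu$.
\end{itemize}
The number of operations is therefore at most $2S+78\rho S+8\rho\le88\rho S$. The
total amount of reweighting is at most
\[
(2S+108\rho S+10\rho)\bmu\le120\rho S\bmu=:\Delta .
\]
All other changes of the working matrix are exact rotations, permutations and
transpositions. Let $G$ and $V$ collect these rotations and permutations in the
original orientation. By (\ref{eq:add}) and induction over the changes,
\[
G^TAV\xrightarrow{\Delta}\hat B\oplus0 .
\]
The matrix $\hat B$ has a positive diagonal, and the relation preserves rank. This
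proves (i), and the bounds in (ii) and (iii) follow from the definition of the
relation. The number of rotations is at most $6\rho S+\rho$, and also at most
$2\rho(\max\{n_0,n_K\}-1)+\rho$. Each round takes $O(S)$ logical operations.
\end{proof}

Part (iii) controls the rest of the SVD by standard arguments of multiplicative
perturbation theory \cite{CDM,EI,Li}. We include them to obtain explicit
constants.

\begin{corollary}\label{cor:vec}
In Theorem~\ref{thm:main}, put $\tilde A=G(\hat B\oplus0)V^T$ and
$\epsilon=\gamma_{360\rho S}$. Assume $1080\rho S\mu\le1$, so that
$\epsilon\le1/2$. Let $(\sigma_j,u_j,v_j)$ and
$(\tilde\sigma_j,\tilde u_j,\tilde v_j)$, $1\le j\le\rho$, be the triplets of SVDs
of $A$ and $\tilde A$.
\begin{enumerate}
\item[(i)] Let $k\in\mathcal J\subseteq\{1,\dots,\rho\}$, and suppose that
\[
\gap=\min\Bigl\{1,\ \min_{j\le\rho,\ j\notin\mathcal J}
\frac{|\sigma_j-\sigma_k|}{\sigma_k}\Bigr\}>0 .
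\]
Then $\tilde u_k$ and $\tilde v_k$ lie within distance $10\epsilon/\gap$ of the
spans of $\{u_j\}_{j\in\mathcal J}$ and $\{v_j\}_{j\in\mathcal J}$, respectively.
For $\mathcal J=\{k\}$ this bounds $\sin\angle(u_k,\tilde u_k)$ and
$\sin\angle(v_k,\tilde v_k)$.
\item[(ii)] The orthogonal projectors onto $\ker A$ and $\ker\tilde A$ differ by at
most $\epsilon$ in norm. So do those onto $\ker A^T$ and $\ker\tilde A^T$.
\item[(iii)] The pseudoinverses satisfy
$\|\tilde A^\dagger-A^\dagger\|\le8\epsilon\|A^\dagger\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $P=I+E$ and $Q=I+F$.

(i) We may assume $\epsilon\le\gap/10$, since otherwise the bound exceeds one. Put
\[
H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad W=P\oplus Q^T,\qquad
z=\begin{bmatrix}\tilde u_k\\\tilde v_k\end{bmatrix}.
\]
Then $WHW^Tz=\tilde\sigma_kz$, and therefore
\[
(H-\tilde\sigma_kI)W^Tz=\tilde\sigma_k(W^{-1}-W^T)z,\qquad
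\|W^{-1}-W^T\|\le3\epsilon .
\]
Let $\Pi$ project onto the orthogonal complement of the eigenvectors
$[u_j^T,v_j^T]^T$, $j\in\mathcal J$. Every eigenvalue $\lambda$ of $H$ on this
complement satisfies $|\lambda-\sigma_k|\ge\gap\cdot\sigma_k$. Since
$|\tilde\sigma_k-\sigma_k|\le\epsilon\sigma_k$, it follows that
$|\lambda-\tilde\sigma_k|\ge\gap\cdot\tilde\sigma_k/2$. Hence
\[
\|\Pi z\|\le\|\Pi W^Tz\|+\epsilon\|z\|
\le\Bigl(\frac{6\epsilon}{\gap}+\epsilon\Bigr)\sqrt2\le\frac{10\epsilon}{\gap}.
\]
This bounds both distances.

(ii) If $x\in\ker\tilde A$, then $Qx\in\ker A$ and $\|Qx-x\|\le\epsilon\|x\|$. The
two spaces have equal dimension, which gives the bound for the projectors. The
other bound follows by transposition.

(iii) The matrix $Z=Q^{-1}A^\dagger P^{-1}$ satisfies $\tilde AZ\tilde A=\tilde A$.
Therefore
\[
\tilde A^\dagger=(\tilde A^\dagger\tilde A)\,Z\,(\tilde A\tilde A^\dagger),
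\qquad\text{while}\qquad A^\dagger=(A^\dagger A)\,A^\dagger\,(AA^\dagger).
\]
We have $\|Z-A^\dagger\|\le((1-\epsilon)^{-2}-1)\|A^\dagger\|
\le6\epsilon\|A^\dagger\|$. By (ii), exchanging each of the two projectors adds at
most $\epsilon\|A^\dagger\|$.
\end{proof}

The SVD is completed by applying a bidiagonal solver to $\hat B_0$. If the solver
has relative error at most $\zeta$, the final singular values satisfy
\[
|\hat\sigma_i-\sigma_i(A)|\le
\bigl((1+\gamma_{120\rho S})(1+\zeta)-1\bigr)\sigma_i(A),\qquad1\le i\le\rho .
\]
In \cite{HX} this stage is the dqds algorithm \cite{FP}, counted as
$O(\rho_0^2)$ operations with $\zeta=O(\rho_0^2\mu)$. Since
$\rho_0^2\le2\rho S$, the same accounting gives total cost $O(\rho S)$ and total
relative error $O(\rho S\mu)$. This is the theorem of \cite{HX} with $C$ replaced
by $\rho S$.

For singular vectors one can use the bidiagonal QR algorithm of \cite{DK}, whose
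own errors are also governed by relative gaps \cite{DDLT}. Applying the $J$ stored
rotations to a vector takes $6J=O(\rho S)$ further operations and adds a normwise
relative error $O(J\mu)$ \cite[Section~19.6]{Higham}. These two errors are to be
added to the bounds of Corollary~\ref{cor:vec}. Null vectors need no bidiagonal
solver, since they are the columns of $G$ and $V$ beyond the first $\rho$.

We do not claim that the factor $\rho$ is optimal. The factor $S$ already appears
when the data are rounded: if all factors are positive scalars, multiplying each
by $1+\mu$ changes the singular value by a relative amount of at least $S\mu$.

\section{Examples}\label{sec:ex}

The examples below are exact calculations and comparisons of bounds. No
floating-point experiments are reported.

\begin{example}
Let
\[
A=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix}
\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}
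=\begin{bmatrix}1&1&0\\1&2&1\\0&1&1\end{bmatrix}.
\]
A reduced word consists of a split at $2$, merges at $3$ and $1$, splits at $1$ and
$3$, and a merge at $2$. The differencing pass uses rules (a), (a), (d), (c), (a),
(d). It gives $p=2$, $f_1=f_2=1$ and $D=[e_1+e_2,\ e_2+e_3,\ e_2+e_3]$. Then
(\ref{eq:rot}) gives $\nu_1=\sqrt2$, $t_2=1/2$ and $\kappa_2=1/\sqrt2$. The result of
the first elimination and the block closed after four rounds are
\[
AR=\begin{bmatrix}\sqrt2&0&0\\3/\sqrt2&1/\sqrt2&1\\1/\sqrt2&1/\sqrt2&1\end{bmatrix},
\qquad
\Gamma=\begin{bmatrix}\sqrt2&0\\\sqrt5&\sqrt{12/5}\\0&\sqrt{3/5}\end{bmatrix}.
\]
The matrix $\Gamma^T\Gamma$ has trace $10$ and determinant $9$, in agreement with
the singular values $3,1,0$ of $A$.
\end{example}

\begin{example}
The table compares the orders of $C$ in (\ref{eq:C}) and of $\rho S$. Each
quantity governs both the operation count and the error bound of its method. An
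$n\times m$ representation means the bidiagonal form with $nm$ element pairs used
in \cite{HX}.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
input, of rank $\rho$ & $S$ & $C$ & $\rho S$\\
\hline
$K$ bidiagonal factors of order $n$ & $Kn$ & $Kn^2+n^3$ & $\rho Kn$\\
$n\times m$ representation, $n\ge m$ & $nm$ & $n^2m$ & $\rho nm$\\
$n\times r$ times $r\times n$ representation, $n\ge r$ & $nr$ & $n^2r$ & $\rho nr$\\
\hline
\end{tabular}
\end{center}
For fixed $K$, the first line drops from cubic to quadratic even at full rank. At
full rank, the second line matches the cost $O(nm^2)$ of Koev's algorithm
\cite{Koev05}, and it decreases in proportion to the rank.
\end{example}

\appendix
\section{The proof of Theorem~\ref{thm:pert}}\label{app}

We need the discrete form of Muckenhoupt's weighted Hardy inequality \cite{Muck},
and include its classical proof.

\begin{lemma}\label{lem:hardy}
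Let $a,b\in\R^m$, and put $\alpha_k=(\sum_{i>k}a_i^2)^{1/2}$ and
$\beta_k=(\sum_{j\le k}b_j^2)^{1/2}$. Suppose that $\alpha_k\beta_k\le\delta$ for all
$k$. Then the strictly lower triangular matrix $T$ with $T_{ij}=a_ib_j$ for $i>j$
satisfies $\|T\|\le2\delta$.
\end{lemma}

\begin{proof}
With the convention $0/0=0$, we have $b_j^2/\beta_j\le2(\beta_j-\beta_{j-1})$ and
$a_i^2/\alpha_{i-1}\le2(\alpha_{i-1}-\alpha_i)$. For $v\in\R^m$, the first inequality
and Cauchy--Schwarz give
$(\sum_{j<i}b_jv_j)^2\le2\beta_{i-1}\sum_{j<i}\beta_jv_j^2$. Hence
\[
\|Tv\|^2\le2\sum_j\beta_jv_j^2\sum_{i>j}a_i^2\beta_{i-1}
\le2\delta\sum_j\beta_jv_j^2\sum_{i>j}\frac{a_i^2}{\alpha_{i-1}}
\le4\delta\sum_j\alpha_j\beta_jv_j^2\le4\delta^2\|v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Let $X\in\R^{m\times n}$ have rank $\rho$ and singular values $\sigma_i$. In Steps
1--3, a single weight $w$ is replaced by $w(1+\delta)$, where $|\delta|<1$.

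\emph{Step 1: compound matrices.} This step follows \cite{Koev05}. Let $\wedge^kX$
be the matrix of all $k\times k$ minors of $X$, so that
$\|\wedge^kX\|=\sigma_1\cdots\sigma_k$. The minors of an elementary factor are $0$,
$1$ or its weight. By the Cauchy--Binet formula, $\wedge^kX=M_0+wM_1$, where $M_0$
and $M_1$ are nonnegative and independent of $w$. Thus $\wedge^k\tilde X$ lies
entrywise between $\wedge^kX$ and $(1+\delta)\wedge^kX$.

The spectral norm is monotone on nonnegative matrices. So $\tilde X$ has rank
$\rho$, and $\|\wedge^k\tilde X\|/\|\wedge^kX\|$ lies between $1$ and $1+\delta$ for
$k\le\rho$. Dividing consecutive ratios gives
\begin{equation}\label{eq:sv}
\bigl|\log\bigl(\sigma_k(\tilde X)/\sigma_k\bigr)\bigr|\le|\log(1+\delta)|,
\qquad k\le\rho .
\end{equation}
Monotonicity also gives
\begin{equation}\label{eq:comp}
\|\wedge^k\tilde X-\wedge^kX\|=|\delta|\,\|wM_1\|
\le|\delta|\,\sigma_1\cdots\sigma_k .
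\end{equation}

\emph{Step 2: minors in the singular bases.} Let $X=U\Sigma V^T$ be a full SVD.
Since $\tilde X-X$ has rank at most one, $U^T\tilde XV=\Sigma+xy^T$ for some
$x\in\R^m$ and $y\in\R^n$. Compounds of orthogonal matrices are orthogonal, so
(\ref{eq:comp}) also bounds $\wedge^k(\Sigma+xy^T)-\wedge^k\Sigma$.

Fix $k\le\rho$. The leading $k\times k$ minor of $\Sigma+xy^T$ is
$\sigma_1\cdots\sigma_k\tau_k$, where
\[
\tau_k=1+\sum_{l\le k}\frac{x_ly_l}{\sigma_l},\qquad\tau_0=1 .
\]
For $j\le k<i$, consider the minor with columns $1,\dots,k$ and rows
$(\{1,\dots,k\}\setminus\{j\})\cup\{i\}$. Its last row is $x_i(y_1,\dots,y_k)$. Factor
out $x_i$ and use this row to remove the rank-one term from the other rows. The
minor is then seen to be $\pm\sigma_1\cdots\sigma_k\,x_iy_j/\sigma_j$, while the
corresponding minor of $\Sigma$ is zero.

All these minors lie in one column of the compound matrix, and the Euclidean norm
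of a column is at most the spectral norm. Arguing likewise with the transpose, we
get from (\ref{eq:comp})
\begin{equation}\label{eq:cond}
|\tau_k-1|\le|\delta|,\qquad
\sum_{i>k}x_i^2\sum_{j\le k}\frac{y_j^2}{\sigma_j^2}\le\delta^2,\qquad
\sum_{i>k}y_i^2\sum_{j\le k}\frac{x_j^2}{\sigma_j^2}\le\delta^2 .
\end{equation}

\emph{Step 3: triangular factorization.} We use the classical formulas for a
rank-one modification \cite{Bennett}. By (\ref{eq:cond}), every $\tau_k$ is
positive. After $k\le\rho$ steps of Gaussian elimination on $\Sigma+xy^T$, the Schur
complement has entries $\Sigma_{ij}+x_iy_j/\tau_k$ for $i,j>k$. This follows by
induction: the $k$th pivot is
$\sigma_k+x_ky_k/\tau_{k-1}=\sigma_k\tau_k/\tau_{k-1}$, and
\[
\frac1{\tau_{k-1}}-\frac{x_ky_k}{\sigma_k\tau_k\tau_{k-1}}=\frac1{\tau_k}.
\]
After $\rho$ steps the Schur complement is zero, because $\tilde X$ has rank $\rho$.
Therefore
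\[
\Sigma+xy^T=(LD_1)\,\Sigma\,(D_2M^T),
\]
where $D_1=\diag(\tau_1,\dots,\tau_\rho)\oplus I$ and
$D_2=\diag(\tau_0^{-1},\dots,\tau_{\rho-1}^{-1})\oplus I$. The matrices $L$ and $M$
are unit lower triangular, with
\[
L_{ij}=\frac{x_iy_j}{\sigma_j\tau_j},\qquad
M_{ij}=\frac{y_ix_j}{\sigma_j\tau_j}\qquad(i>j,\ j\le\rho),
\]
and their other off-diagonal entries are zero.

Put $\delta'=|\delta|/(1-|\delta|)$. Apply Lemma~\ref{lem:hardy} with $a=x$, with
$b_j=y_j/(\sigma_j\tau_j)$ for $j\le\rho$, and with $b_j=0$ otherwise. By
(\ref{eq:cond}), its hypothesis holds with the bound $\delta'$ for $k\le\rho$. It
then holds for $k>\rho$, since $\beta_k$ stays constant and $\alpha_k$ does not
increase. Thus $\|L-I\|\le2\delta'$, and similarly $\|M-I\|\le2\delta'$. Also
$\|D_1-I\|,\|D_2-I\|\le\delta'$. With $P=ULD_1U^T$ and $Q=VD_2M^TV^T$ we obtain
\begin{equation}\label{eq:one}
\tilde X=PXQ,\qquad
\|P-I\|,\ \|Q-I\|\le(1+2\delta')(1+\delta')-1\le e^{3\delta'}-1 .
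\end{equation}

\emph{Step 4: arbitrary reweightings.} Suppose that one weight is multiplied by
$e^\theta$. Make this change in $q$ equal steps with $\delta=e^{\theta/q}-1$, where
$q$ is large. By (\ref{eq:sv}), each nonzero singular value changes by a factor
between $e^{-|\theta|}$ and $e^{|\theta|}$. By (\ref{eq:one}), $\tilde X=P_qXQ_q$ with
$\|P_q-I\|,\|Q_q-I\|\le e^{3q\delta'}-1$. As $q\to\infty$ we have
$q\delta'\to|\theta|$. A limit point of the bounded sequence $(P_q,Q_q)$ therefore
shows that $X\xrightarrow{|\theta|}\tilde X$. Changing the weights one at a time and
using (\ref{eq:add}) completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bennett} J.~M. Bennett, Triangular factors of modified matrices,
\emph{Numer. Math.} 7 (1965), 217--221.
\bibitem{Brenti} F. Brenti, Combinatorics and total positivity,
\emph{J. Combin. Theory Ser. A} 71 (1995), 175--218.
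\bibitem{CDM} N. Castro-Gonz\'alez, F.~M. Dopico and J.~M. Molera, Multiplicative
perturbation theory of the Moore--Penrose inverse and the least squares problem,
\emph{Linear Algebra Appl.} 503 (2016), 1--25.
\bibitem{DDLT} P. Deift, J. Demmel, L.-C. Li and C. Tomei, The bidiagonal singular
value decomposition and Hamiltonian mechanics, \emph{SIAM J. Numer. Anal.} 28
(1991), 1463--1516.
\bibitem{Delgado} J. Delgado, P. Koev, A. Marco, J.-J. Mart\'inez, J.~M. Pe\~na,
P.-O. Persson and S. Spasov, Bidiagonal decompositions of Vandermonde-type
matrices of arbitrary rank, arXiv:2210.10148 (2022).
\bibitem{DGESVD} J. Demmel, M. Gu, S. Eisenstat, I. Slapni\v{c}ar, K. Veseli\'c and
Z. Drma\v{c}, Computing the singular value decomposition with high relative
accuracy, \emph{Linear Algebra Appl.} 299 (1999), 21--80.
\bibitem{DK} J. Demmel and W. Kahan, Accurate singular values of bidiagonal
matrices, \emph{SIAM J. Sci. Statist. Comput.} 11 (1990), 873--912.
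\bibitem{DM} F.~M. Dopico and J. Moro, A note on multiplicative backward errors of
accurate SVD algorithms, \emph{SIAM J. Matrix Anal. Appl.} 25 (2004), 1021--1031.
\bibitem{EI} S.~C. Eisenstat and I.~C.~F. Ipsen, Relative perturbation techniques
for singular value problems, \emph{SIAM J. Numer. Anal.} 32 (1995), 1972--1988.
\bibitem{FP} K.~V. Fernando and B.~N. Parlett, Accurate singular values and
differential qd algorithms, \emph{Numer. Math.} 67 (1994), 191--229.
\bibitem{FZ} S. Fomin and A. Zelevinsky, Total positivity: tests and
parametrizations, \emph{Math. Intelligencer} 22 (2000), 23--33.
\bibitem{GP} M. Gasca and J.~M. Pe\~na, Total positivity and Neville elimination,
\emph{Linear Algebra Appl.} 165 (1992), 25--44.
\bibitem{GK} G. Golub and W. Kahan, Calculating the singular values and
pseudo-inverse of a matrix, \emph{J. SIAM Ser. B Numer. Anal.} 2 (1965), 205--224.
\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical
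Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{HX} R. Huang and J. Xue, Exact deflation for accurate SVD computation of
nonnegative bidiagonal products of arbitrary rank, arXiv:2510.10502 (2025).
\bibitem{Koev05} P. Koev, Accurate eigenvalues and SVDs of totally nonnegative
matrices, \emph{SIAM J. Matrix Anal. Appl.} 27 (2005), 1--23.
\bibitem{Koev07} P. Koev, Accurate computations with totally nonnegative matrices,
\emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 731--751.
\bibitem{Koev19} P. Koev, Accurate eigenvalues and exact zero Jordan blocks of
totally nonnegative matrices, \emph{Numer. Math.} 141 (2019), 693--713.
\bibitem{Li} R.-C. Li, Relative perturbation theory: II. Eigenspace and singular
subspace variations, \emph{SIAM J. Matrix Anal. Appl.} 20 (1998), 471--492.
\bibitem{Muck} B. Muckenhoupt, Hardy's inequality with weights,
\emph{Studia Math.} 44 (1972), 31--38.
\end{thebibliography}

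\end{document}
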